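# Regret of Follow the Regularized Leader with Decaying Proximal by Completing One Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow the Regularized Leader with Decaying Proximal (FTRL-DP) is an online algorithm for data streams with concept drift. Huynh, Ng and Ariyapala (2018) support it with a sublinear regret bound, which they derive from the general theory of strongly convex regularizers. We prove this bound from first principles, with the same constants, by completing one square. The statement needs one correction: the original proof uses the proximal weights $\gamma^{T-s}$, whereas the printed algorithm uses $\gamma^{t-s}$. For the first weights we prove the theorem in full. For the second we show that it is false as stated, since the regret can be linear for logistic regression in the plane. The same square shows that the printed algorithm does satisfy the claimed bounds once its proximal coefficient is rescaled.

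*Keywords:* Online Learning, Follow the Regularized Leader, Decaying Rate, Regret Bound

## 1. Introduction

A learner facing concept drift has to forget part of its past. FTRL-DP (Huynh et al., 2018) does so by pulling each new solution towards the earlier ones with geometrically decaying weights. The main result of that paper, its Theorem 2, bounds the regret in terms of the decaying rate $\gamma$. It concludes that $\gamma=1-\frac{\ln T}{2T}$ gives sublinear regret over $T$ rounds.

The published argument has two shortcomings. First, it delegates the main step to a general theorem of McMahan (2017), which needs strong convexity, time-varying dual norms and several supporting lemmas. Second, that theorem is applied to proximal weights that never change once introduced, while the printed algorithm shrinks every weight in every round.

We address both points:

- For the weights used in the published proof, we obtain the whole theorem from one observation: up to an additive constant, the objective is a perfect square (Section 4.1).
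- For the weights of the printed algorithm, we prove the same bounds with a rescaled proximal coefficient (Section 4.2). With the stated coefficient $\lambda_p=1$ the bounds fail, so this literal reading has no proof (Section 5).

Section 2 reviews earlier proofs, Section 3 fixes the statement, and Section 6 concludes. The appendices contain all proofs and rely on no cited result. Appendix A alone is the simplified proof.

## 2. Related Work

Two groups of papers are relevant: regret analyses with fixed proximal weights, and methods whose weights decay.

### 2.1. Fixed Proximal Weights

FTRL-Proximal is due to McMahan & Streeter (2010). McMahan (2017, Theorem 2) proves the bound quoted by Huynh et al. in two stages. The Strong FTRL Lemma splits the regret into stability terms, and a lemma on strongly convex functions bounds each term. Orabona (2019, Chapter 7) proceeds similarly from a regret equality.

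The most elementary earlier route that we know has three steps. One shows that the unconstrained algorithm is online gradient descent (McMahan, 2011). Following Zinkevich (2003), one then expands the squared distance to the comparator and sums by parts. Bansal & Gupta (2017) present such arguments with potential functions.

Our identity is algebraically equivalent to the outcome of those three steps, and the resulting inequality for fixed weights is not new. The simplification is that a one-line induction replaces all three. The device of keeping a running quadratic in completed-square form is familiar from the estimate sequences of Nesterov (2004).

### 2.2. Decaying Weights

Decaying proximal terms were proposed by Tan et al. (2016). Zheng & Kwok (2017) and Zhang et al. (2024) discount the past losses, which FTRL-DP does not do. Joulani et al. (2017) give a general analysis that permits decreasing regularizers, and our Theorem 2 is an elementary bound of that kind. Its induction is in the style of the be-the-leader argument (Kalai & Vempala, 2005). We know of no earlier report of the mismatch between the two weightings or of the counterexample in Section 5.

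## 3. Problem Setting

In round $t$ the learner plays $w_t\in\mathbb R^n$, starting from $w_1=0$, and receives a convex loss $l_t$ with gradient $g_t$ at $w_t$. Huynh et al. use the logistic loss of an example $(x_t,y_t)$ with $y_t\in\{0,1\}$, namely $l_t(w)=\ln(1+e^{w^\top x_t})-y_tw^\top x_t$. By convexity,

$$\mathrm{Regret}(w^*)=\sum_{t=1}^T\big(l_t(w_t)-l_t(w^*)\big)\le\sum_{t=1}^T g_t^\top(w_t-w^*).\tag{1}$$

Their theorem sets the $L_1$ and $L_2$ penalties to zero. With $g_{1:t}=g_1+\dots+g_t$ and the Euclidean norm, the update is then

$$w_{t+1}=\operatorname*{argmin}_w\Big\{g_{1:t}^\top w+\frac12\sum_{s=1}^t\sigma_{t,s}\|w-w_s\|^2\Big\}.\tag{2}$$

We write $S_t=\sum_{s=1}^t\sigma_{t,s}$, with $S_0=0$. The hypotheses are

$$\|w_t\|\le R\ \text{ and }\ \|g_t\|\le G\ \text{ for } t\le T,\qquad \|w^*\|\le R.\tag{H}$$

The condition on $w^*$ is implicit in the original, whose proof bounds $\|w^*-w_t\|$ by $2R$. It cannot be dropped. On the constant stream $x_t=\delta$, $y_t=1$, the iterates and gradients tend to $0$ as $\delta\downarrow0$, while the regret against $w^*=\delta^{-2}$ tends to $T\ln2$.

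The theorem asserts that, for $0<\gamma<1$,

$$\mathrm{Regret}(w^*)\le 2R^2\,\frac{1-\gamma^T}{1-\gamma}+\frac{G^2}{2}\,\frac{1-\gamma}{\gamma^T}\sum_{t=1}^T\frac{\gamma^t}{1-\gamma^t},\tag{3}$$

and that $\gamma=1-\frac{\ln T}{2T}$, with $T\ge2$, gives the sublinear bound

$$\mathrm{Regret}(w^*)\le 4R^2\frac{T}{\ln T}+\frac{G^2}{2}\,\frac{1+\ln T}{\big(1-\frac{\ln T}{2T}\big)^T}.\tag{4}$$

Two choices of weights appear in the original paper.

**Anchored weights.** Its Appendix B takes $\sigma_{t,s}=\gamma^{T-s}$, as its formula $\eta_t=1/\sum_{s=1}^t\gamma^{T-s}$ shows. These weights do not depend on $t$, and they produce the factor $\gamma^{-T}$ in (3).

**Running weights.** Its Equation 5 and Algorithm 2 take $\sigma_{t,s}=\lambda_p\gamma^{t-s}$, and its theorem sets $\lambda_p=1$. These weights agree with the anchored ones only at $t=T$.

## 4. Methodology

### 4.1. Anchored Weights

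Write $\sigma_s=\gamma^{T-s}$. Doubling the objective in (2) and adding a constant does not move its minimizer. We choose the constant so that the objective becomes

$$Q_t(w)=\sum_{s=1}^t\Big(\sigma_s\|w-w_s\|^2+2g_s^\top(w-w_s)+\frac{\|g_s\|^2}{S_s}\Big).\tag{5}$$

This function is a perfect square, and the inequality $Q_T(w^*)\ge0$ is the regret bound.

**Theorem 1.** *Under (H), update (2) with anchored weights satisfies (3) and (4). The right-hand side of (4) is at most*

$$4R^2\frac{T}{\ln T}+\frac23\,G^2\sqrt T\,(1+\ln T)=o(T).\tag{6}$$

Appendix A contains the proof. It needs no regret decomposition, stability lemma, dual norm or summation by parts, and the update does not have to be solved beforehand. The explicit estimate (6) replaces the original limit computation by L'Hôpital's rule.

### 4.2. Running Weights

When old weights shrink, the objective can drop. We prevent this by subtracting $4R^2$ from each squared distance. The proximal terms are then nonpositive on the ball of radius $R$, so shrinking them only raises the objective there, and the same square applies.

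**Theorem 2.** *Let $r_t=\frac{1-\gamma^t}{1-\gamma}$. Under (H), update (2) with running weights and any $\lambda_p>0$ satisfies*

$$\mathrm{Regret}(w^*)\le 2\lambda_pR^2T+\frac{G^2}{2\lambda_p}\sum_{t=1}^T\frac1{r_t}.\tag{7}$$

*For $\lambda_p=r_T/T$ it satisfies (3) and (4).*

Appendix B contains the proof. For $\lambda_p=1$, the first term of (7) exceeds that of (3) by $2R^2(T-r_T)$, where $T-r_T$ is the total weight forgotten. The next section shows that regret of this order does occur.

## 5. Counterexample

### 5.1. Data Stream

With running weights and $\lambda_p=1$, setting the gradient in (2) to zero gives

$$h_t=\gamma_th_{t-1}+w_t,\qquad r_t=\gamma_tr_{t-1}+1,\qquad w_{t+1}=\frac{h_t-g_{1:t}}{r_t},\tag{8}$$

where $\gamma_t=\gamma$, $h_0=0$ and $r_0=0$. We also allow $r_0=1$, which is the initialization in the original Algorithm 2. We let the rate vary with $t$ as well, as Huynh et al. suggest after their theorem.

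The stream makes the iterates travel around the unit circle, always $60^\circ$ ahead of their own discounted average.

**Theorem 3.** *Let $r_0\in\{0,1\}$, and let the rates $\gamma_t\in(0,1]$ satisfy $(1-\gamma_t)r_{t-1}\le1$ for all $t$. There is a stream of examples in $\mathbb R^2$ on which (8), with logistic loss, has $\|w_t\|\le1$, $\|g_t\|\le5$ and*

$$\mathrm{Regret}(0)\ge\frac{T-r_T}{4}.$$

*Both $\gamma_t=1-\frac{\ln T}{2T}$ and $\gamma_t=1-\frac{\ln t}{2t}$ satisfy the condition. For either choice and $T\ge2$,*

$$\mathrm{Regret}(0)\ge\frac T4-\frac{T}{2\ln T},\tag{9}$$

*which exceeds the right-hand side of (4), with $R=1$ and $G=5$, for every $T\ge10^9$.*

Appendix C contains the proof.

### 5.2. Discussion

Since (3) implies (4), both fail for running weights with $\lambda_p=1$. The best comparator in hindsight is at least as good as $0$, so the lower bound applies to it too. McMahan's theorem does not cover this algorithm because it requires nonnegative increments of the regularizer, and decay violates that requirement.

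Theorem 3 is a worst-case statement about FTRL-DP. It does not concern the drift detector or the experimental findings of Huynh et al.

## 6. Conclusion and Future Work

One completed square proves the FTRL-DP regret bound, with its original constants, for the weights of the original proof. For the printed algorithm, the bound is false with $\lambda_p=1$ and true with $\lambda_p=r_T/T$. Natural next steps are to analyze the resets triggered by a drift detector and to measure regret against a moving comparator.

## Appendix A. Proof of Theorem 1

PROOF. We claim that $Q_t(w)=S_t\|w-w_{t+1}\|^2$. For $t=0$ both sides vanish. If the claim holds for $t-1$, then adding the last summand of (5) gives

$$Q_t(w)=S_t\|w-w_t\|^2+2g_t^\top(w-w_t)+\frac{\|g_t\|^2}{S_t}=S_t\Big\|w-w_t+\frac{g_t}{S_t}\Big\|^2 .$$

The center of this square is the minimizer of $Q_t$, which is $w_{t+1}$. This proves the claim.

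In particular $Q_T(w^*)\ge0$. By (1), (5) and (H),

$$\mathrm{Regret}(w^*)\le\frac12\sum_{t=1}^T\Big(\sigma_t\|w^*-w_t\|^2+\frac{\|g_t\|^2}{S_t}\Big)\le2R^2S_T+\frac{G^2}2\sum_{t=1}^T\frac1{S_t}.$$

Since $S_t=\gamma^{T-t}\frac{1-\gamma^t}{1-\gamma}$, this is (3).

Now let $\gamma=1-\varepsilon$ with $\varepsilon=\frac{\ln T}{2T}$. The bounds $S_T\le1/\varepsilon$, $S_t\ge t\gamma^T$ and $\sum_{t\le T}\frac1t\le1+\int_1^T\frac{dx}x$ turn (3) into (4). Finally, $e^\varepsilon\ge1+\varepsilon$, Bernoulli's inequality and $\ln T\le\sqrt T$ give

$$\sqrt T\,\gamma^T=\big(e^\varepsilon(1-\varepsilon)\big)^T\ge(1-\varepsilon^2)^T\ge1-T\varepsilon^2\ge\frac34,$$

which yields (6). ∎

## Appendix B. Proof of Theorem 2

PROOF. Write $\lambda=\lambda_p$, so that $S_t=\lambda r_t\le S_{t-1}+\lambda$. Let $B=\{w:\|w\|\le R\}$ and

$$P_t(w)=\sum_{s=1}^t\Big(\lambda\gamma^{t-s}\big(\|w-w_s\|^2-4R^2\big)+4\lambda R^2+2g_s^\top(w-w_s)+\frac{\|g_s\|^2}{S_s}\Big).$$

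This is twice the objective in (2) plus a constant, so $P_t(w)=P_t(w_{t+1})+S_t\|w-w_{t+1}\|^2$.

We show by induction that $P_t\ge0$ on $B$ for $t\le T$, starting from $P_0=0$. Suppose that $P_{t-1}\ge0$ on $B$. As $w_t\in B$, we have $P_{t-1}(w)\ge S_{t-1}\|w-w_t\|^2$. For $w\in B$, each quantity $\|w-w_s\|^2-4R^2$ is nonpositive, so multiplying it by $\gamma$ cannot lower it. Hence

$$P_t(w)\ge P_{t-1}(w)+\lambda\|w-w_t\|^2+2g_t^\top(w-w_t)+\frac{\|g_t\|^2}{S_t}\ge S_t\Big\|w-w_t+\frac{g_t}{S_t}\Big\|^2\ge0 .$$

Dropping those nonpositive terms from $P_T(w^*)\ge0$ and using (1) gives (7).

Now take $\lambda=r_T/T$. The first terms of (7) and (3) coincide. To compare the second terms, note that $a_t=\gamma^{T-t}$ increases with $t$ and $b_t=\gamma^{t-T}/r_t$ decreases. Expanding $\sum_{s,t}(a_s-a_t)(b_s-b_t)\le0$ gives Chebyshev's sum inequality:

$$\sum_{t=1}^T\frac1{r_t}=\sum_{t=1}^Ta_tb_t\le\frac1T\sum_{t=1}^Ta_t\sum_{t=1}^Tb_t=\lambda\,\frac{1-\gamma}{\gamma^T}\sum_{t=1}^T\frac{\gamma^t}{1-\gamma^t}.$$

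Thus (7) implies (3), and (4) follows as in Appendix A. ∎

## Appendix C. Proof of Theorem 3

PROOF. We choose the iterates first, then gradients that produce them, and then examples with those gradients. Put $\varepsilon_t=1-\gamma_t$, so that $\varepsilon_tr_{t-1}=1+r_{t-1}-r_t$. Identify $\mathbb R^2$ with $\mathbb C$, keeping $u^\top v$ for the real inner product.

*Iterates.* With $h_t=\gamma_th_{t-1}+w_t$, define

$$w_1=0,\qquad w_2=1,\qquad w_{t+1}=e^{i\pi/3}\frac{h_t}{|h_t|}\quad(t\ge2).$$

We check by induction that, for $t\ge2$,

$$|h_t|\ge r_t/3\qquad\text{and}\qquad r_t|w_{t+1}-w_t|\le3.\tag{C.1}$$

In particular $h_t\neq0$, so the definition makes sense. For $t=2$ we have $h_2=1$, $|w_3-w_2|=1$ and $r_2\le3$. For $t\ge3$,

$$h_t=\Big(a+\frac{\sqrt3}2i\Big)\frac{h_{t-1}}{|h_{t-1}|},\qquad a=\gamma_t|h_{t-1}|+\frac12\ge\frac{r_t}3 .$$

So $|h_t|\ge r_t/3$, and $w_{t+1}$ is the unit vector $w_t$ rotated by the angle $\arctan\frac{\sqrt3}{2a}\le\frac1a\le\frac3{r_t}$. This proves (C.1). Its second inequality also holds for $t=1$, since $r_1\le2$. The triangle inequality gives $|h_t|\le r_t$ for all $t\ge0$.

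*Gradients.* Define $g_t$ by $g_{1:t}=h_t-r_tw_{t+1}$, as (8) requires. The right-hand side vanishes at $t=0$, and taking differences gives

$$g_t=r_t(w_t-w_{t+1})+\varepsilon_t\,(r_{t-1}w_t-h_{t-1}).$$

Therefore $|g_t|\le3+2\varepsilon_tr_{t-1}\le5$.

Let $c_t=g_t^\top w_t$, so $c_1=0$. For $t\ge2$, both $w_t$ and $w_{t+1}$ are unit vectors, so $(w_t-w_{t+1})^\top w_t\ge0$. Also $h_{t-1}^\top w_t=|h_{t-1}|/2\le r_{t-1}/2$. Hence $c_t\ge\varepsilon_tr_{t-1}/2\ge0$, and

$$\sum_{t=1}^Tc_t\ge\frac12\sum_{t=2}^T(1+r_{t-1}-r_t)\ge\frac{T-r_T}2.\tag{C.2}$$

*Examples.* Since $c_t\ge0$, the continuous function $\kappa\mapsto\kappa/(1+e^{-\kappa c_t})$ is below $1$ at $\kappa=1$ and at least $1$ at $\kappa=2$. Choose $\kappa_t\in[1,2]$ where it equals $1$, and set $x_t=\kappa_tg_t$ and $y_t=0$. Then

$$\nabla l_t(w_t)=\frac{\kappa_t}{1+e^{-\kappa_tc_t}}\,g_t=g_t .$$

By induction on $t$, algorithm (8) run on this stream plays exactly the chosen iterates. Convexity at $0$ gives

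$$l_t(w_t)-l_t(0)\ge\nabla l_t(0)^\top w_t=\frac{\kappa_tc_t}2\ge\frac{c_t}2 .$$

Summing and using (C.2) yields $\mathrm{Regret}(0)\ge(T-r_T)/4$.

*The two schedules.* If $\varepsilon_tr_{t-1}\le1$, then $\varepsilon_tr_t=\gamma_t\varepsilon_tr_{t-1}+\varepsilon_t\le1$. The condition therefore passes from $t$ to $t+1$ whenever $\varepsilon_{t+1}\le\varepsilon_t$. For a constant rate it holds at $t=1$, hence always. For $\varepsilon_t=\frac{\ln t}{2t}$ it holds for $t\le3$, where $r_{t-1}\le3$ and $\varepsilon_t<\frac13$, and $\varepsilon_t$ decreases from $t=3$ on. In both cases $r_T\le1/\varepsilon_T=2T/\ln T$, which gives (9).

By (6) with $R=1$ and $G=5$, the lower bound (9) exceeds the right-hand side of (4) whenever

$$\frac{9}{2\ln T}+\frac{50}{3}\cdot\frac{1+\ln T}{\sqrt T}<\frac14 .$$

The left-hand side decreases for $T\ge3$ and is less than $0.23$ at $T=10^9$. ∎
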